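# Ridgeless Regression with Bounded Random Features: Sharp Rates at Finite Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridgeless regression with random features is usually analyzed as an approximation of kernel ridgeless regression, which is inconsistent for standard kernels in fixed dimension. We determine how much better than this limit an interpolating model can be when the kernel is fixed and the features are bounded. For kernel eigenvalues of order $j^{-\alpha}$, the best excess risk from $n$ noisy examples is of order $n^{-(\alpha-1)/(\alpha+1)}$. If one feature map must serve every sample size, the exponent is at most $(\sqrt\alpha-1)/(\sqrt\alpha+1)$, and this is sharp for $\alpha\ge4$. With one feature map, any polynomial rate forces the number of features to decrease infinitely often as the sample grows.

## 1 Introduction

A model with more parameters than examples can fit noisy labels exactly and still predict well. Li, Liu and Zhang [2022] study this phenomenon for ridgeless regression with $M$ bounded, continuous random features (RF). They split the excess risk into an optimization error, a random features error and the risk of the kernel ridgeless predictor. For $M>n$, they treat the RF predictor as an unbiased estimate of the kernel predictor, with variance of order $1/(M-n)$.

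Such an analysis cannot certify a risk below that of the kernel predictor. For Laplace and Matérn kernels in fixed dimension, that risk does not tend to zero. Two questions follow. 1) Does this barrier belong to bounded random features or only to the analysis, and what is the best possible rate? 2) What is lost if the feature map cannot be retuned for each sample size?

We fix a kernel with eigenvalues of order $j^{-\alpha}$ and optimize over all bounded feature maps that represent it exactly. The results are as follows.

**1) A lower bound for all bounded features.** Every interpolating RF predictor has excess risk at least of order $n/M+\min\{1,M^{1/\alpha}/n\}$. Consistency therefore requires $n\ll M\ll n^\alpha$.

**2) A matching construction.** Changing the sampling probabilities of the frequencies, with weights that preserve the kernel, attains the optimal rate $n^{-(\alpha-1)/(\alpha+1)}$. For the Laplace kernel on an interval this is $n^{-1/3}$, although the infinite-width limit is inconsistent.

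**3) The cost of a fixed feature map.** If only $M$ may depend on $n$, the exponent is at most $(\sqrt\alpha-1)/(\sqrt\alpha+1)$. Every smaller exponent is attained when $\alpha\ge4$. For $1<\alpha<4$ we obtain a polynomial rate but do not determine the best exponent.

## 2 Related Work

**Random features and their kernel limit.** Random features were introduced by Rahimi and Recht [2007]. With a ridge penalty they attain optimal rates [Rudi and Rosasco, 2017], and importance sampling reduces the number needed [Bach, 2017; Avron et al., 2017]. For Gaussian features and $M\ge n$, the mean ridgeless predictor is the kernel predictor [Jacot et al., 2020], so finite width cannot lower the expected risk. Li et al. [2022] build on this identity. We use importance sampling to keep the predictor away from its limit.

**Interpolation in fixed dimension.** Kernel interpolation is inconsistent for Laplace, Sobolev and related kernels [Rakhlin and Zhai, 2019; Buchholz, 2022; Beaglehole et al., 2023]. Interpolation is harmless when a few strong directions carry the signal and many weak ones absorb the noise [Bartlett et al., 2020; Muthukumar et al., 2020; McRae et al., 2022]. Li, Su and Sejdinovic [2020] create weak directions by adding noise to the features. Haas et al. [2023], the closest work, obtain fast rates by adding an $n$-dependent spike to the kernel.

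Our upper bounds use this known mechanism but leave the kernel unchanged. The term $n/M$ in our lower bound is also known [Muthukumar et al., 2020; Holzmüller, 2021]. Bartlett et al. [2020] observed that a fixed Gaussian covariance is benign only for very slow eigenvalue decay, which is a precursor of Theorem 3. To our knowledge, the lower bound $M^{1/\alpha}/n$, the two exponents and the construction with non-monotone width are new.

## 3 Problem Setup

The inputs $X=(x_1,\dots,x_n)$ are drawn i.i.d. from $\mu$, and $y_i=f^*(x_i)+\xi_i$. The noise variables are i.i.d. and independent of everything else, with mean zero and variance $\sigma^2>0$. The target is any function with $\|f^*\|_K\le1$ in the reproducing kernel Hilbert space (RKHS) of $K$. For functions, $\|\cdot\|$ is the $L^2(\mu)$ norm, so the excess risk of $f$ is $\|f-f^*\|^2$.

### 3.1 Ridgeless Predictors

A *feature map* for $K$ is a function $\psi$ together with a probability measure $\pi$ such that
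$$K(x,x')=\int\psi(x,\omega)\psi(x',\omega)\,d\pi(\omega).$$
Draw $\omega_1,\dots,\omega_M$ i.i.d. from $\pi$, independently of the data, and form the row vector $\phi(x)=M^{-1/2}(\psi(x,\omega_l))_{l\le M}$. The RF and kernel ridgeless predictors are
$$\widehat f_M(x)=\phi(x)\phi(X)^\dagger y,\qquad \widehat f(x)=K(x,X)K(X,X)^\dagger y .$$

### 3.2 Risk of Interpolation

We study predictors that interpolate. Put $\Delta=\mathbb E_\xi\|\widehat f_M-f^*\|^2$ if $\phi(X)$ has rank $n$, and $\Delta=\infty$ otherwise. Define
$$\mathcal R_\psi(n,M)=\mathbb E\min\{n,\Delta\}.$$
The cap at $n$ limits the influence of very rare events, such as two almost identical inputs. A lower bound on $\mathcal R_\psi$ also bounds the ordinary expected excess risk of any map that interpolates almost surely. An upper bound gives a guarantee in probability by Markov's inequality.

## 4 Main Results

The first assumption is that of Li et al. [2022].

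**Assumption 1 (Bounded features).** The map $\psi$ is continuous in $x$, and $|\psi|\le\kappa$ for some $\kappa\ge1$.

**Assumption 2 (Regular kernel).** We have $K(x,x')=\sum_{j\ge1}\lambda_je_j(x)e_j(x')$, where the $e_j$ are continuous and orthonormal in $L^2(\mu)$. For some $\alpha>1$ and $b<\infty$,
$$\lambda_j\asymp j^{-\alpha},\qquad e_j^2\le b,\qquad \frac1B\sum_{B<j\le2B}e_j^2\to1\ \text{ in $\mu$-measure as }B\to\infty .$$

Matérn kernels of smoothness $\nu$ on the $d$-dimensional torus satisfy Assumption 2 with the uniform measure, the real Fourier basis and $\alpha=1+2\nu/d$. So does the Laplace kernel $e^{-|x-x'|}$ with the uniform measure on $[0,1]$. There $\alpha=2$, and $e_j(x)-\sqrt2\cos((j-1)\pi x)\to0$ uniformly.

Assumption 2 holds throughout. We write $\Lambda=\sum_j\lambda_j$ and $\kappa_0=\max\{1,\sqrt{2b\Lambda}\}$. Unless stated otherwise, constants depend only on $K$, $\mu$ and $\sigma$. All proofs are in the appendix.

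### 4.1 Feature Maps Tuned to the Sample Size

**Theorem 1 (Lower bound).** For every $\delta\in(0,1)$ there are $c,C>0$ with the following property. Under Assumption 1, if $n\ge C$ and $M\ge\max\{n,C\kappa^2\}$, then with probability at least $1-\delta$,
$$\Delta\ \ge\ c\,\sigma^2\left(\frac nM+\min\left\{1,\frac{(M/\kappa^2)^{1/\alpha}}n\right\}\right).$$
Also, $\mathbb E_\xi\|\widehat f-f^*\|^2\ge c\sigma^2$ with probability at least $1-\delta$.

Boundedness is responsible for the second term. It forces the sampled features to capture the directions with eigenvalue well above $\kappa^2/M$, and the predictor fits noise in each of them.

**Theorem 2 (Upper bound).** There is $C$ with the following property. If $n\ge C$ and $Cn\log n\le M\le (n/(C\log n))^\alpha$, then some feature map for $K$ satisfies Assumption 1 with $\kappa=\kappa_0$ and
$$\mathcal R_\psi(n,M)\lesssim\frac nM+\frac{M^{1/\alpha}}n .$$

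The two bounds agree throughout this range. Balancing their terms gives the optimal rate.

**Corollary 1.** Fix $\kappa\ge\kappa_0$ and let $\psi$ range over the feature maps for $K$ that satisfy Assumption 1. As $n\to\infty$, with constants that also depend on $\kappa$,
$$\inf_{\psi,M}\mathcal R_\psi(n,M)\asymp n^{-\frac{\alpha-1}{\alpha+1}},\qquad\text{attained at }M\asymp n^{\frac{2\alpha}{\alpha+1}}.$$

**Remark 1 (The error decomposition).** At this width, $\mathbb E_\xi\|\widehat f_M-f^*\|^2\to0$ in probability, while the risk of $\widehat f$ stays bounded below. Hence $\mathbb E_\xi\|\widehat f_M-\widehat f\|^2$ also stays bounded below, although $M/n\to\infty$. With noisy labels, bounded features need not have a small random features error, and a triangle inequality through $\widehat f$ can lose the entire rate.

### 4.2 One Feature Map for All Sample Sizes

The map in Theorem 2 depends on the sample size. We now fix the map and let only the width vary.

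**Theorem 3 (Lower bound for a fixed map).** Let $\psi$ be a feature map for $K$ satisfying Assumption 1. Suppose that $\mathcal R_\psi(n,M(n))=O(n^{-\rho})$ for some $\rho>0$ and some deterministic widths $M(n)$. Then
$$\rho\le\frac{\sqrt\alpha-1}{\sqrt\alpha+1},$$
and $M(n+1)<M(n)$ for infinitely many $n$.

**Theorem 4 (Upper bound for a fixed map).** Let
$$0<\rho<\min\left\{\frac{\sqrt\alpha-1}{\sqrt\alpha+1},\ \frac{\alpha-1}{\alpha+5}\right\}.$$
There are a feature map for $K$, satisfying Assumption 1 with $\kappa=\kappa_0$, and widths $M(n)$ such that $\mathcal R_\psi(n,M(n))=O(n^{-\rho})$. Neither depends on $f^*$.

For $\alpha\ge4$ the minimum equals its first entry, so the two exponents match. For $1<\alpha<4$ they differ by a factor of at most $3/2$.

The square root arises as follows. Consider the distance from a test point's feature vector to the span of $m$ training feature vectors. A risk of $n^{-\rho}$ forces this distance to be nearly constant for $n^{1-\rho}\ll m\ll n^{1+\rho}$. Put $q=(1+\rho)/(1-\rho)$.

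1. The ranges of $m$ for the sample sizes $n$ and $n^a$ overlap when $a<q$.
2. Theorem 1 forces $M(n^a)\ge M(n)$ when $a>\alpha/q$, and a larger width cannot reduce the distance by much.
3. If $q^2>\alpha$, both conditions can be met at once. The distance then decays too slowly for a kernel with eigenvalues $j^{-\alpha}$.

## 5 Random Features with Tunable Sampling

Both constructions sample eigenfunctions with importance weights:
$$\psi(x,j)=\sqrt{\lambda_j/\pi_j}\;e_j(x),\qquad j\sim\pi. \tag{1}$$
The kernel equals $K$ for every positive $\pi$. If $\pi_j\ge\lambda_j/(2\Lambda)$, then $|\psi|\le\kappa_0$. On the torus these are weighted random Fourier features.

We spend the remaining probability on blocks of very high frequencies, which behave like white noise on the sample. Write $e_j(X)=(e_j(x_i))_{i\le n}$.

**Lemma 1 (Blocks).** There is $C_0$ such that, for every $N$ and all sufficiently large $B$, some set $F\subset(B,2B]$ of $N$ indices has the following property. For every $n\ge2$ with $C_0n\log n\le N$, with probability at least $1-n^{-2}$,
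$$\tfrac12I\preceq\frac1N\sum_{j\in F}e_j(X)e_j(X)^\top\preceq2I. \tag{2}$$

**Algorithm 1 (Block oversampling).**

*Input:* a finite or infinite list of sizes $N_s$, masses $p_s>0$ and maximal widths $\bar M_s$, for $s\ge1$, with $p_0:=1-\sum_{s\ge1}p_s\ge1/2$.

*Output:* the map (1) with
$$\pi_j=p_0\frac{\lambda_j}\Lambda+\sum_{s\ge1}\frac{p_s}{N_s}\mathbf 1\{j\in F_s\}.$$

Set $B_0=0$. For $s=1,2,\dots$:

1. Choose $B_s\ge\max\{\bar M_s,2B_{s-1}\}$ and a block $F_s\subset(B_s,2B_s]$ of size $N_s$ from Lemma 1. Take $B_s$ so large that every $j\in F_s$ satisfies
$$\frac{\lambda_j}\Lambda\le\frac{p_s}{N_s},\qquad\frac{\lambda_j}{\pi_j}\le1,\qquad\frac{\lambda_j}{\pi_j}\le\frac{\theta_{s'}}{\bar M_{s'}}\quad\text{for all }1\le s'<s. \tag{3}$$
2. Set $\theta_s=\min_{j\in F_s}\lambda_j/\pi_j$.

Step 1 is possible because $\lambda_j/\pi_j\le\lambda_jN_s/p_s\to0$ as $B_s\to\infty$. The blocks are disjoint, so later steps do not change $\theta_s$.

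At a given width, one block absorbs the noise. Later blocks are too weak to matter, and earlier blocks are harmless if they contribute few distinct features.

**Proposition 1.** For the output of Algorithm 1, fix $s$ and $M\le\bar M_s$, and put
$$R=Mp_s,\qquad r=M^{1/\alpha}+\sum_{1\le s'<s}\min\{N_{s'},Mp_{s'}\}.$$
There is $C$, independent of the input list, such that if $n\ge C$, $Cn\log n\le R\le2N_s$ and $r\le n/(C\log n)$, then
$$\mathcal R_\psi(n,M)\lesssim\frac rn+\frac nR .$$

Theorem 2 needs only one block. For a fixed map, every block eventually becomes too small to absorb the noise. The construction for Theorem 4 then raises the width to expose a rarer, stronger block, and later lowers the width to hide that block again.

## 6 Examples

The table gives the supremum of the attainable exponents $\rho$ in the rate $n^{-\rho}$. The last column is the minimax exponent $\alpha/(\alpha+1)$ over all estimators [Caponnetto and De Vito, 2007].

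| Kernel | $\alpha$ | Kernel ridgeless | Fixed map | Tuned map | Minimax |
|---|---|---|---|---|---|
| Laplace, interval | 2 | 0 | between $1/7$ and $3-2\sqrt2$ | $1/3$ | $2/3$ |
| Matérn $3/2$, circle | 4 | 0 | $1/3$ | $3/5$ | $4/5$ |
| Matérn $5/2$, circle | 6 | 0 | $(7-2\sqrt6)/5$ | $5/7$ | $6/7$ |

Li et al. [2022] take $n^{-1/2}$ as their target rate. Interpolation with tuned bounded features reaches it exactly when $\alpha\ge3$. A fixed map reaches it when $\alpha>9$ and cannot when $\alpha<9$.

## 7 Conclusion

The kernel ridgeless predictor does not limit the accuracy of interpolation with bounded random features. For the kernels considered here, the optimal exponent is $(\alpha-1)/(\alpha+1)$. Fixing the feature map replaces $\alpha$ by $\sqrt\alpha$, at least for $\alpha\ge4$. The exact exponent for a fixed map with $1<\alpha<4$ remains open. Our results concern the exact ridgeless solution, and we make no claim that gradient descent reaches it quickly.

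## References

- H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, A. Zandieh. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. ICML, 2017.
- F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. JMLR, 2017.
- P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. PNAS, 2020.
- D. Beaglehole, M. Belkin, P. Pandit. On the inconsistency of kernel ridgeless regression in fixed dimensions. SIAM J. Math. Data Sci., 2023.
- S. Buchholz. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. COLT, 2022.
- A. Caponnetto, E. De Vito. Optimal rates for the regularized least-squares algorithm. Found. Comput. Math., 2007.
- M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. NeurIPS, 2023.
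- D. Holzmüller. On the universality of the double descent peak in ridgeless regression. ICLR, 2021.
- A. Jacot, B. Şimşek, F. Spadaro, C. Hongler, F. Gabriel. Implicit regularization of random feature models. ICML, 2020.
- J. Li, Y. Liu, Y. Zhang. Ridgeless regression with random features. arXiv:2205.00477, 2022.
- Z. Li, W. Su, D. Sejdinovic. Benign overfitting and noisy features. arXiv:2008.02901, 2020.
- A. McRae, S. Karnik, M. Davenport, V. Muthukumar. Harmless interpolation in regression and classification with structured features. AISTATS, 2022.
- V. Muthukumar, K. Vodrahalli, V. Subramanian, A. Sahai. Harmless interpolation of noisy data in regression. IEEE J. Sel. Areas Inf. Theory, 2020.
- A. Rahimi, B. Recht. Random features for large-scale kernel machines. NIPS, 2007.
- A. Rahimi, B. Recht. Weighted sums of random kitchen sinks. NIPS, 2008.
- A. Rakhlin, X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. COLT, 2019.
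- A. Rudi, L. Rosasco. Generalization properties of learning with random features. NIPS, 2017.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

## Appendix A. Proofs

Write $\widehat f_M(x)=\sum_i\ell_i(x)y_i$ and $V=\sum_i\|\ell_i\|^2$. The bias-variance decomposition gives $\Delta\ge\sigma^2V$. We denote the Euclidean norm by $|\cdot|$.

We use the matrix Chernoff inequality [Tropp, 2012]. Let $Y$ be a sum of independent positive semidefinite $k\times k$ matrices of norm at most $\beta$, and let $\mu_-,\mu_+$ be the extreme eigenvalues of $\mathbb EY$. For $0<\eta\le1$, the spectrum of $Y$ lies in $[(1-\eta)\mu_-,(1+\eta)\mu_+]$ except with probability $2k\exp(-\eta^2\mu_-/(3\beta))$.

### Proof of Theorem 1

*The term $n/M$.* Let $Q$ be the sum of the squares of an $L^2(\mu)$-orthonormal basis of the span of the sampled features. Then $\int Q\,d\mu\le M$. If $\phi(X)$ has rank $n$, then almost surely $1=\ell_i(x_i)^2\le Q(x_i)\|\ell_i\|^2$, so $V\ge n^2/\sum_iQ(x_i)$. By Markov's inequality this is at least $\delta n/(2M)$, except with probability $\delta/2$.

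*The second term.* Add an independent point $x_0\sim\mu$. Let $\Phi$ have rows $\phi(x_0),\dots,\phi(x_n)$. For $\tau>0$, put
$$G=\Phi\Phi^\top,\qquad\gamma=(n+1)\tau,\qquad H=G(G+\gamma I)^{-1}.$$
The function $A\mapsto\operatorname{Tr}A(A+\gamma I)^{-1}$ is concave. Apply Jensen's inequality over the features, and then to the empirical covariance operator of $K$ over the inputs. By exchangeability,
$$\mathbb EH_{00}\le\frac1{n+1}\sum_j\frac{\lambda_j}{\lambda_j+\tau}\lesssim\frac{\tau^{-1/\alpha}}n. \tag{4}$$

For $i\ge1$, regard $H_{0i}$ as a function $h_i(x_0)$. The Sherman–Morrison formula gives
$$(h_i(x_0))_{i\le n}=(1-H_{00})\,\phi(x_0)\phi(X)^\top\big(\phi(X)\phi(X)^\top+\gamma I\big)^{-1}.$$
Each nonzero singular value $u$ of $\phi(X)$ satisfies $u/(u^2+\gamma)\le1/u$. Therefore $\sum_i\|h_i\|^2\le V$.

We next use Monte Carlo approximation, as in Rahimi and Recht [2008]. Every $f$ in the RKHS can be written as $f=\int g(\omega)\psi(\cdot,\omega)\,d\pi$ with $\|g\|_{L^2(\pi)}=\|f\|_K$. The vector $w=M^{-1/2}(g(\omega_l))_l$ satisfies
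$$\mathbb E|w|^2=\|f\|_K^2,\qquad\mathbb E(\phi(x)w-f(x))^2\le\kappa^2\|f\|_K^2/M .$$
For $z=(f(x_i))_{i=0}^n$, the vector $Hz$ is the ridge fit, so $|(I-H)z|^2\le|z-\Phi w|^2+\gamma|w|^2$. Exchangeability yields
$$\mathbb E\big((I-H)z\big)_0^2\le(\kappa^2/M+\tau)\|f\|_K^2 .$$
Take $f=e_j$. Since $\|e_j\|_K^2=1/\lambda_j$, $e_j^2\le b$ and $0\le H_{00}\le1$,
$$\mathbb E\Big\|e_j-\sum_{i=1}^ne_j(x_i)h_i\Big\|^2\le\frac{2(\kappa^2/M+\tau)}{\lambda_j}+2b\,\mathbb EH_{00}. \tag{5}$$

Choose $\tau=C_1n^{-\alpha}$ with $C_1$ large enough that the last term is at most $\delta/16$. Then choose $L=\lfloor c_1\min\{n,(M/\kappa^2)^{1/\alpha}\}\rfloor$ with $c_1$ small enough that the first term is at most $\delta/16$ for $j\le L$. For large $C$ we have $L\ge1$.

With probability at least $1-\delta/2$, the squared norms in (5) sum to at most $L/4$ over $j\le L$. On this event, two applications of Cauchy–Schwarz give
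$$\frac L2\le\sum_{j\le L}\Big\langle e_j,\sum_ie_j(x_i)h_i\Big\rangle=\sum_i\Big\langle\sum_{j\le L}e_j(x_i)e_j,\,h_i\Big\rangle\le\sqrt{nbLV}.$$
Thus $V\ge L/(4bn)$, which completes the first claim.

For $\widehat f$, repeat this argument with $\phi(x)=(\sqrt{\lambda_j}e_j(x))_{j\ge1}$. The term $\kappa^2/M$ disappears, so $L\asymp n$. ∎

### Proof of Lemma 1

Let $Q_B(x,x')=B^{-1}\sum_{B<j\le2B}e_j(x)e_j(x')$. Its diagonal tends to $1$ in measure, and $\mathbb EQ_B(x_1,x_2)^2=1/B$. Only finitely many $n$ are relevant. So for large $B$ and each such $n$, we have $\|Q_B(X,X)-I\|_{\rm op}\le1/4$ except with probability $n^{-4}/4$.

Draw $N$ independent uniform indices from $(B,2B]$. Given such an $X$, the summands in (2) have norm at most $bn/N$, and their sum has mean $Q_B(X,X)$. For large $C_0$, matrix Chernoff bounds the conditional failure probability by $n^{-4}/4$. The joint failure probability is thus at most $n^{-4}/2$.

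By Markov's inequality, the indices violate the conclusion for some $n$ with probability at most $\sum_{n\ge2}n^{-2}/2<1/3$. They contain a repetition with probability at most $N^2/B$. Hence a suitable set exists for large $B$. ∎

### Proof of Proposition 1

Let $m_j$ count the draws of index $j$. The sampled kernel is $\sum_j\widehat\lambda_je_j(x)e_j(x')$, where $\widehat\lambda_j=\lambda_jm_j/(M\pi_j)$. Let $Z=\bigcup_{s'\ge s}F_{s'}$, and let $S$ be the set of drawn indices outside $Z$. Put $\zeta=\theta_sp_s\le1$ and
$$g_j=\frac{\widehat\lambda_j}\zeta=\frac{\lambda_j/\pi_j}{\theta_s}\cdot\frac{m_j}R\quad(j\in Z),\qquad\Gamma=\sum_{j\in Z}g_je_j(X)e_j(X)^\top .$$
Let $U$ be the matrix with columns $e_j(X)$, $j\in S$.

By (3), $p_s/N_s\le\pi_j\le2p_s/N_s$ on $F_s$. The eigenvalues on $F_s$ are comparable to one another. Using (3) again for the later blocks, we get
$$\frac{m_j}R\le g_j\lesssim\frac{m_j}R\ \text{ and }\ M\pi_j\le4\quad(j\in F_s),\qquad\sum_{j\in Z\setminus F_s}g_j\le\frac1R. \tag{6}$$
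Since $\sum_{j\in F_s}M\pi_j\le2R$, we have $\mathbb E\sum_{j\in F_s}m_j^2\le10R$. Hence
$$\mathbb E\sum_{j\in Z}g_j^2\lesssim1/R. \tag{7}$$

*Good events.* The hypotheses imply $n\le M\le n^\alpha$. For large $C$, each of the following fails with probability $O(n^{-2})$.

1. **$|S|\lesssim r$ and $U^\top U\succeq\frac n2I$.** We have $\bar r:=\sum_{j\notin Z}\min\{1,M\pi_j\}\lesssim r$. Given distinct indices are all drawn with probability at most $\prod_j\min\{1,M\pi_j\}$. So $\mathbb P(|S|\ge k)\le\bar r^k/k!\le2^{-k}$ when $k$ is a large multiple of $r\ge n^{1/\alpha}$. Given $S$, the rows of $U$ are independent and isotropic, with squared norm at most $b|S|$. Matrix Chernoff gives the second claim.

2. **$\frac14I\preceq\Gamma\preceq C'I$ for a constant $C'$.** Condition on an $X$ satisfying (2) for $F_s$. The matrix $R^{-1}\sum_{j\in F_s}m_je_j(X)e_j(X)^\top$ is a sum of $M$ independent terms of norm at most $bn/R$. Its mean lies between $\frac12I$ and $4I$. Apply matrix Chernoff and (6). The later blocks add norm at most $bn/R$.

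3. **$\max_{j\in Z}g_j\lesssim1/n$.** For $k=\lceil\log n\rceil$, we have $\mathbb P(\max_{j\in F_s}m_j\ge k)\le2R\,4^{k-1}/k!=O(n^{-2})$. Now use (6) and $R\ge n\log n$.

4. **$\widehat\lambda_j\ge\lambda_j/2$ for all $j\le L:=\lfloor c(M/\log n)^{1/\alpha}\rfloor$.** For small $c$, these indices satisfy $M\pi_j\ge24\log n$, and there are at most $n$ of them. Apply the scalar Chernoff bound. They belong to $S$ because $L\le M\le B_s$.

Work on the intersection of these events. Then $\phi(X)\phi(X)^\top\succeq\zeta\Gamma\succ0$, so the predictor interpolates.

*Form of the predictor.* Define $T:\mathbb R^n\to L^2(\mu)$ by $Tz=\sum_{j\in Z}g_j\,(z^\top e_j(X))\,e_j$. Orthonormality gives
$$\|T\|_{\rm op}^2\le\|\Gamma\|_{\rm op}\max_jg_j\lesssim\frac1n,\qquad\|T\|_{\rm HS}^2\le bn\sum_jg_j^2 .$$
Minimizing the norm first over the coefficients in $Z$ shows that $\widehat f_M=Ay$, where
$$Ay=\sum_{j\in S}\beta_je_j+T\,\Gamma^{-1}(y-U\beta),$$
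and $\beta$, a linear function of $y$, minimizes
$$(y-U\beta)^\top\Gamma^{-1}(y-U\beta)+\zeta\sum_{j\in S}\beta_j^2/\widehat\lambda_j. \tag{8}$$

*Variance.* Comparison with $\beta=0$ gives $|y-U\beta|\lesssim|y|$, and hence $|\beta|\lesssim|y|/\sqrt n$. The map $y\mapsto\beta$ has rank at most $|S|$. Therefore
$$\|A\|_{\rm op}^2\lesssim\frac1n,\qquad V=\|A\|_{\rm HS}^2\lesssim\frac rn+n\sum_jg_j^2. \tag{9}$$

*Bias.* Write $f^*=v+w$, where $v=\sum_{j\le L}\beta^0_je_j$ is the projection on the first $L$ eigenfunctions. Then $\|w\|^2\lesssim(\log n)/M$.

For $y=v(X)$, the value of (8) at $\beta^0$ is at most $2\zeta\le2$. The minimizer thus satisfies $|U(\beta^0-\beta)|\lesssim1$, which gives $\|Av(X)-v\|^2\lesssim1/n$. By (9),
$$\|Af^*(X)-f^*\|^2\lesssim\frac1n+\|w\|^2+\frac{|w(X)|^2}n .$$
The last term has expectation $\|w\|^2$.

Combining this with (7) and (9), the good events contribute $O(r/n+n/R)$ to $\mathcal R_\psi$. Their complement contributes $n\cdot O(n^{-2})$, which is $O(r/n)$. ∎

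### Proof of Theorem 2 and Corollary 1

Use one block with $N_1=\bar M_1=M$ and $p_1=1/2$. Proposition 1 applies with $R=M/2$ and $r=M^{1/\alpha}$, which proves Theorem 2.

Since $1<2\alpha/(\alpha+1)<\alpha$, the width in Corollary 1 is in the permitted range for large $n$. Conversely, $\mathcal R_\psi=n$ if $M<n$. For $M\ge n$ and large $n$, Theorem 1 with $\delta=1/2$ gives
$$\mathcal R_\psi(n,M)\gtrsim_\kappa\frac nM+\min\Big\{1,\frac{M^{1/\alpha}}n\Big\}\ge n^{-\frac{\alpha-1}{\alpha+1}}. \tag{10}$$
This proves the corollary. ∎

### Proof of Theorem 3

Take independent i.i.d. sequences $x_0,x_1,\dots$ and $\omega_1,\omega_2,\dots$, and define
$$D(m,M)=\min_{c\in\mathbb R^m}\frac1M\sum_{l\le M}\Big(\psi(x_0,\omega_l)-\sum_{i=1}^mc_i\psi(x_i,\omega_l)\Big)^2 .$$
This is the squared distance from $\phi(x_0)$ to the span of $\phi(x_1),\dots,\phi(x_m)$. It is nonincreasing in $m$. In this proof we set $V$ and all the weights $\ell_i$ to $\infty$ when the $n$ training feature vectors are dependent.

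**Lemma 2.** Fix $n,M$ and let $\varepsilon=\mathbb E\min\{n,V\}$. For all $m\ge1$, $M'\ge M$ and $t>0$:

- (a) $\mathbb P\big(D(n,M)=0\big)\le2\varepsilon$.
- (b) $\mathbb P\big(D(m,M)<D(n,M)/2\big)\le\sqrt{8\varepsilon m/n}$.
- (c) $\mathbb P\big(D(m,M)>4D(n,M)\big)\le18\varepsilon n/m$.
- (d) $\mathbb P\big(D(m,M)>tD(m,M')\big)\le1/t$.
- (e) $\mathbb P\big(D(n,M)>2n^{-(\alpha-1)/2}\big)\lesssim n^{-(\alpha-1)/(2\alpha)}$.

*Proof.* (a) Let $\mathcal I$ be the event that $\phi(x_0),\dots,\phi(x_n)$ are linearly independent. Call $i\in\{0,\dots,n\}$ good if the weight vector predicting at $x_i$ from the other $n$ points has norm below $1$. Each index fails to be good with probability at most $\mathbb E\min\{1,V\}\le\varepsilon$.

Suppose that $\sum_ic_i\phi(x_i)=0$ with $c\ne0$. For a good $i$, the other vectors are independent. Thus $c_i\ne0$ and the weights are $(-c_k/c_i)_{k\ne i}$, so $c_i^2>|c|^2/2$. At most one index can satisfy this. Hence $n\,\mathbb P(\mathcal I^c)\le(n+1)\varepsilon$, so $\mathbb P(\mathcal I^c)\le2\varepsilon$, which implies (a).

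(b) Let $v(x)$ be the component of $\phi(x)^\top$ orthogonal to the feature vectors of $x_2,\dots,x_n$. Put $u(x)=v(x)/|v(x)|$, with $u(x)=0$ if $v(x)=0$. Let $\chi=\langle u(x_0),u(x_1)\rangle$.

When it is finite, $\ell_1(x_0)=\langle v(x_0),v(x_1)\rangle/|v(x_1)|^2$. Let $\ell'$ be this weight with $x_0$ and $x_1$ exchanged. If both are finite, then $\chi^2=\ell_1(x_0)\ell'$. So in all cases
$$\chi^2\le\min\{1,\ell_1(x_0)^2\}+\min\{1,\ell'^2\}.$$
Exchangeability and Jensen's inequality in $x_0$ give
$$\mathbb E\chi^2\le\frac2n\,\mathbb E\min\Big\{n,\sum_i\ell_i(x_0)^2\Big\}\le\frac{2\varepsilon}n. \tag{11}$$

Claim (b) is trivial for $m\le n$. For $m>n$, let $\Pi$ project onto the span of the feature vectors of $x_1,\dots,x_m$. Then
$$D(m,M)=|v(x_0)|^2\big(1-|\Pi u(x_0)|^2\big)\ge D(n,M)\big(1-|\Pi u(x_0)|^2\big).$$
Let $\Sigma=\int uu^\top d\mu$, so that $\mathbb E\|\Sigma\|_F^2=\mathbb E\chi^2$. Since $\Pi$ has rank at most $m$ and does not depend on $x_0$,
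$$\mathbb E|\Pi u(x_0)|^2=\mathbb E\operatorname{Tr}(\Pi\Sigma)\le\sqrt m\;\mathbb E\|\Sigma\|_F\le\sqrt{2\varepsilon m/n}.$$
Markov's inequality proves (b).

(c) We may assume $m\le n$. On $\mathcal I$, the Gram matrix $G$ of $\phi(x_0),\dots,\phi(x_n)$ is invertible. Let $E$ be the diagonal part of $G^{-1}$, and put $\widetilde G=E^{1/2}GE^{1/2}$. Then $\widetilde G^{-1}$ has unit diagonal.

The $\{0,1\}$ block of $G^{-1}$ is the inverse of the Gram matrix of $v(x_0),v(x_1)$, so $(\widetilde G^{-1})_{01}=-\chi$. Let $k$ count the eigenvalues of $\widetilde G$ above $2$. Then $k\le4\|\widetilde G^{-1}-I\|_F^2$, and (11) gives $\mathbb E[k\mathbf 1_{\mathcal I}]\le8(n+1)\varepsilon$.

Let $\widetilde G_m$ be the principal submatrix on $\{0,\dots,m\}$, and let $\Pi'$ be its spectral projection for the eigenvalues above $2$. By interlacing, $\Pi'$ has rank at most $k$. Also $\widetilde G_m^{-1}\succeq\frac12(I-\Pi')$. A diagonal entry of an inverse Gram matrix is the reciprocal squared distance to the span of the other vectors. Therefore
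$$\frac{D(n,M)}{D(m,M)}=(\widetilde G_m^{-1})_{00}\ge\frac{1-\Pi'_{00}}2 .$$
On $\mathcal I$, the event in (c) forces $\Pi'_{00}>1/2$. By exchangeability of $x_0,\dots,x_m$, the probability in (c) is at most
$$2\varepsilon+\frac{16(n+1)\varepsilon}{m+1}\le\frac{18\varepsilon n}m .$$

(d) The minimum-norm minimizer defining $D(m,M')$ is a symmetric function of $\omega_1,\dots,\omega_{M'}$. Use it as a candidate in $D(m,M)$. Given the inputs and the unordered collection of these features, the expectation of $D(m,M)$ is then at most $D(m,M')$. Apply Markov's inequality conditionally.

(e) In the notation of (4),
$$\frac{H_{00}}{1-H_{00}}=\phi(x_0)\big(\phi(X)^\top\phi(X)+\gamma I\big)^{-1}\phi(x_0)^\top\ge\frac{D(n,M)}\gamma .$$
So $D(n,M)>\gamma$ implies $H_{00}>1/2$. Apply (4) with $\tau=n^{-(\alpha+1)/2}$. ∎

We now prove the theorem, allowing constants to depend on $\psi$ and the widths. At $(n,M(n))$ we have $\varepsilon\lesssim n^{-\rho}$. By (10), $\rho<1$ and, for large $n$,
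$$n^{1+\rho}\lesssim M(n)\lesssim n^{\alpha(1-\rho)}. \tag{12}$$
Put $q=(1+\rho)/(1-\rho)$. If either conclusion fails, there is $a\in(1,q)$ such that
$$M(\lceil n^a\rceil)\ge M(n)\quad\text{for all large }n. \tag{13}$$
Indeed, if $M$ is eventually nondecreasing, any such $a$ works. If $\rho>(\sqrt\alpha-1)/(\sqrt\alpha+1)$, then $q>\sqrt\alpha$. The choice $a=\sqrt\alpha$ then satisfies $a(1+\rho)>\alpha(1-\rho)$, and (13) follows from (12).

Choose $\beta$ with $a(1-\rho)<\beta<1+\rho$. Starting from a large $n_1$, put
$$n_{i+1}=\lceil n_i^a\rceil,\qquad m_i=\lceil n_i^\beta\rceil,\qquad M_i=M(n_i),\qquad D_i=D(n_i,M_i).$$
Parts (c), (d) and (b) of Lemma 2, in that order, give
$$D_{i+1}\ge\frac{D(m_i,M_{i+1})}4\ge\frac{D(m_i,M_i)}{4i^2}\ge\frac{D_i}{8i^2},$$
except with probability
$$O\big(n_i^{a(1-\rho)-\beta}+i^{-2}+n_i^{(\beta-1-\rho)/2}\big).$$
These probabilities are summable in $i$, as are those in parts (a) and (e). By the Borel–Cantelli lemma, almost surely all large $i$ satisfy
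$$D_i>0,\qquad D_{i+1}\ge\frac{D_i}{8i^2},\qquad D_i\le2n_i^{-(\alpha-1)/2}.$$
The first two relations give $\log(1/D_i)\le O(i\log i)$. The third gives $\log(1/D_i)\gtrsim a^i$. This is a contradiction. ∎

### Proof of Theorem 4

The range of $\rho$ is open, so it suffices to prove the bound $O(n^{-\rho}\log^2n)$. Constants may depend on $\rho$. Put
$$q=\frac{1+\rho}{1-\rho},\qquad W=\frac{\alpha-q}{q-1}.$$
The two conditions on $\rho$ are equivalent to $W>q$ and $W>2$, respectively. Moreover,
$$1+\rho+2\rho W=\alpha(1-\rho). \tag{14}$$
Let $J$ be the least positive integer with $W^J\ge q^{J+1}$. Then $W^{j-1}<q^j<W^j$ for $1\le j\le J$. Set $T_k=T_0W^{Jk}$ for $k\ge0$.

*The blocks.* For $k\ge0$ and $0\le j\le J$, define block $(k,j)$ by
$$N_{k,j}=\big\lceil e^{(1+\rho)q^jT_k}\big\rceil,\qquad p_{k,0}=\frac1{T_k},\qquad p_{k,j}=e^{-2\rho W^jT_k}\quad(j\ge1).$$
For large $T_0$, the masses sum to at most $1/2$. List the blocks by increasing $k$ and, for equal $k$, by **decreasing** $j$.

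*The widths.* Let $t=\log n\ge T_0$. There is a unique pair $(k,j)$ with $1\le j\le J$ and $W^{j-1}T_k\le t<W^jT_k$. Select one block as follows.

- **Case A:** if $t\le q^jT_k$, select $(k,j)$.
- **Case B:** if $t>q^jT_k$, select $(k+1,0)$.

If the selected block has mass $p$, set $M(n)=\lceil n^{1+\rho}/p\rceil$. For the finitely many smaller $n$, set $M(n)=n$. Each block is selected for only finitely many $n$. Let its maximal width be the largest corresponding $M(n)$, or $1$ if there is none. Algorithm 1 now defines $\psi$.

We check the hypotheses of Proposition 1 for the selected block, whose size we denote by $N$. In both cases $N\ge n^{1+\rho}$, so $n^{1+\rho}\le R\le2N$. In Case A, $1/p\le n^{2\rho W}$. In Case B, $1/p=T_{k+1}\le W^J\log n$. By (14), $M^{1/\alpha}\lesssim n^{1-\rho}$ in both cases.

It remains to bound the contributions of the earlier blocks to $r$. Since $1+\rho=q(1-\rho)$,
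$$N_{k',i}\le2n^{1-\rho}\quad\text{whenever }t\ge q^{i+1}T_{k'}. \tag{15}$$
This covers every block with $k'<k$, because $q^{J+1}T_{k'}\le T_{k'+1}\le t$.

In Case A, the other earlier blocks are $(k,i)$ with $i>j$. Since $W>2$, we have $(W^i-W^j)T_k\ge W^jT_k\ge t$. Hence
$$Mp_{k,i}\le2n^{1+\rho}e^{-2\rho(W^i-W^j)T_k}\le2n^{1-\rho}.$$

In Case B, the blocks $(k,i)$ with $i<j$ satisfy (15). The other earlier blocks are $(k,i)$ with $i\ge j$ and $(k+1,i)$ with $i\ge1$. Each has mass $p'\le e^{-2\rho W^jT_k}\le n^{-2\rho}$, so $Mp'\lesssim n^{1-\rho}\log n$.

There are $O(k+1)=O(\log n)$ earlier blocks. Thus $r\lesssim n^{1-\rho}\log^2n$, and Proposition 1 applies for all large $n$. It gives
$$\mathcal R_\psi(n,M(n))\lesssim\frac rn+\frac nR\lesssim n^{-\rho}\log^2n .$$
This completes the proof. ∎
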